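# On lift-and-project relaxations of the dominating set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the dominating set polytope of a sparse graph is recovered when the Sherali–Adams and Lasserre procedures are applied to the neighborhood inequalities. On cacti with at most $n$ nodes, the worst-case number of levels needed to reach the polytope is $\Theta(n)$ for the first procedure and $\Theta(\sqrt n)$ for the second. We then consider any class of graphs that excludes a minor and is closed under taking subgraphs and adding pendant nodes. We show that the worst-case weighted integrality gaps of the two hierarchies tend to a common limit as the level grows, and we identify this limit. It is $1$ for cacti and outerplanar graphs. It is exactly $4/3$ for series-parallel graphs, planar graphs and graphs on a fixed surface. In these three classes it drops to $1$ if the weights are equal, or if one adds odd set inequalities, which generalize a known family of facets for cycles.

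## 1. Introduction

Let $G=(V,E)$ be a graph, and for $u\in V$ let $N(u)$ consist of $u$ and its neighbors. A node set is *dominating* if it meets every $N(u)$. For weights $w\ge 0$, we write $\gamma_w(G)$ for the least weight of a dominating set. The *dominating set polytope* $P_D(G)$ is the convex hull of the integer solutions of

$$0\le x(u)\le 1\quad\text{for all }u\in V,\tag{1.1}$$

$$g_u(x):=x(N(u))-1\ge 0\quad\text{for all }u\in V,\tag{1.2}$$

where $x(S)=\sum_{v\in S}x(v)$.

Bouchakour and Mahjoub [6] showed how $P_D(G)$ decomposes along one-node cutsets. Their main application was to *cacti*, the graphs whose blocks are edges or cycles. Bouchakour, Contenza, Lee and Mahjoub settled the case of a single cycle.

**Theorem 1.1** ([5]). *If $C$ is a cycle, then $P_D(C)$ is given by (1.1), (1.2), $x(C)\ge\lceil |C|/3\rceil$ and the inequalities*

$$x(C)+\sum_{i=1}^p x(v_i)\ \ge\ \sum_{i=1}^p k_i+\frac{p+1}{2},\tag{1.3}$$

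*where $p\ge3$ is odd and deleting $v_1,\dots,v_p$ leaves paths with $3k_1,\dots,3k_p$ nodes, $k_i\ge1$.*

They also showed that facets for cacti can have arbitrarily large coefficients. Baïou and Barahona [1] later gave an extended formulation for cacti.

For any graph and any $W\subseteq V$ of odd size, adding (1.2) over $W$, halving and rounding gives the *odd set inequality*

$$\sum_{v\in V}\left\lceil\frac{|N(v)\cap W|}{2}\right\rceil x(v)\ \ge\ \frac{|W|+1}{2}.\tag{1.4}$$

Inequality (1.3) is of this type. To see this, let $W$ consist of the $v_i$ and, on each path, the nodes whose position is not $2$ modulo $3$.

Our question is how much of this structure is found by the general procedures of Sherali and Adams [21] and Lasserre [15]. We regard polynomials as functions on $\{0,1\}^V$. A *term* is a product of factors $x(v)$ or $1-x(v)$ in distinct variables. The relaxations of level $t\ge1$ consist of the vectors $\bar x(v)=L(x(v))$, where $L$ is a linear functional on polynomials with $L(1)=1$ that satisfies the following conditions.

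- $S_t(G)$ (Sherali–Adams): $L(m)\ge0$ for terms $m$ of degree at most $t+1$, and $L(mg_u)\ge0$ for all $u$ and terms $m$ of degree at most $t$.
- $\Lambda_t(G)$ (Lasserre): $L(q^2)\ge0$ if $\deg q\le t+1$, and $L(q^2g_u)\ge0$ for all $u$ if $\deg q\le t$.
- $S_t^*(G)$: as for $S_t(G)$, with the inequalities (1.4) for $|W|\le t$ added to (1.2).

A term is its own square, so $P_D(G)\subseteq\Lambda_t(G)\subseteq S_t(G)$. The *gap* of a relaxation $R$ on a class $\mathcal G$ is the least $\rho$ such that $\gamma_w(G)\le\rho\,w^{\mathrm T}\bar x$ for all $G\in\mathcal G$, $w\ge0$ and $\bar x\in R(G)$.

Earlier work suggests that a few levels should suffice on sparse graphs. A bounded level is exact when the graph joining variables that share a constraint has bounded treewidth [23]; see also [4]. For stable sets and vertex covers in graphs excluding a minor, the gap tends to $1$ [17], and this extends to a large family of maximization problems [18]. For domination, the gap of (1.1)–(1.2) is bounded on such graphs [3], and combinatorial approximation schemes are known [2,11]. However, a node of large degree gives a long constraint, so the results on hierarchies do not apply, even to cacti. For unrestricted set covering, large gaps survive linearly many Sherali–Adams levels [7].

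We prove three results which, to our knowledge, are new.

1. On cacti with at most $d$ cycles through each node, the worst-case level at which $P_D(G)$ is reached is $\Theta(d)$ for $S_t$ and $\Theta(\sqrt d)$ for $\Lambda_t$ (Theorem 3.1).
2. Let $\mathcal G$ exclude a minor and be closed under taking subgraphs and adding pendant nodes. Then the gaps of $S_t$ and $\Lambda_t$ both tend to the number $\rho(\mathcal G)$ defined below (Theorem 4.1). For series-parallel graphs and for planar graphs this number is $4/3$.
3. If $\mathcal G$ excludes a minor and also some $K_{3,r}$ as a subgraph, then the gap of $S_t^*$ tends to $1$. So does the gap of $S_t$ for unit weights (Theorem 4.3).

Thus, on planar graphs, inequalities of the kind found in [5] supply all that the two hierarchies lack in the limit.

Section 2 constructs fractional points and collects the structural tools. Section 3 treats cacti, Section 4 determines the limiting gap, and Section 5 contains some remarks.

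We close this section with some notation. A *hypergraph* $H$ has nonempty edges, possibly repeated, whose union is its node set. A *fractional edge cover* is a vector $y\ge0$ with $\sum_{e\ni u}y(e)\ge1$ for each node $u$. Let $\rho(H)$ be the least $\rho$ such that, for all costs $c\ge0$ and all such $y$, some edge cover costs at most $\rho\,c^{\mathrm T}y$.

The bipartite graph $H[s]$ has the nodes of $H$ on one side. On the other side it has $s$ *copies* of each edge $e$, each adjacent to the nodes of $e$. We call $H$ *abundant* in $\mathcal G$ if, for every $s$, some member of $\mathcal G$ has $H[s]$ as a subgraph. Put

$$\rho(\mathcal G)=\sup\{\rho(H): H\text{ abundant in }\mathcal G\},$$

with value $1$ if no hypergraph is abundant.

## 2. Fractional points and structural properties

### 2.1. Fractional points

The first lemma uses Markov's inequality for polynomials as in Nisan and Szegedy [19]. Kurpisz [13] used such approximation bounds to obtain Lasserre lower bounds for a knapsack constraint.

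**Lemma 2.1.** *Let $t\ge1$, $\Delta\ge2$ and $M\ge16t^2$ be integers. There is a probability vector $(p_0,\dots,p_M)$ such that*

(i) *$\sum_jp_j(j\Delta-1)\varphi(j)\ge0$ for every univariate polynomial $\varphi$ of degree at most $2t$ that is nonnegative on $\{0,\dots,M\}$;*

(ii) *$\sum_jp_j\,j\Delta\le1+8t^2/M$.*

**Proof.** Suppose $\deg\varphi\le2t$ and $0\le\varphi(j)\le1$ for $j=1,\dots,M$. Let $\kappa$ be the maximum of $|\varphi'|$ on $[0,M]$. On this interval $\varphi$ takes values in $[-\kappa,1+\kappa]$, so Markov's inequality gives $\kappa\le4t^2(1+2\kappa)/M$. Hence $\kappa\le8t^2/M$ and $\varphi(0)\le1+8t^2/M$.

By linear programming duality there are $\nu_j,\nu'_j\ge0$ with $\sum_j\nu_j\le1+8t^2/M$ such that

$$\varphi(0)=\sum_{j=1}^M(\nu_j-\nu_j')\varphi(j)\qquad\text{whenever }\deg\varphi\le2t.$$

Set $p_j=p_0\nu_j/(j\Delta-1)$ for $j\ge1$, and choose $p_0$ so that the total is $1$. Then (i) holds. Also $\sum_jp_j\,j\Delta=1-p_0+p_0\sum_j\nu_j$, which gives (ii). $\square$

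Let $H$ be a hypergraph with costs $c\ge0$. Let $y\le1$ be a fractional edge cover with $\Delta y$ integral, where $\Delta\ge2$. Form $G_M$ from $H[\Delta M]$ by attaching a pendant node to every copy. Give weight $0$ to the pendant nodes, $c(e)$ to the copies of $e$, and $\sum_ec(e)$ to the nodes of $H$. Then $\gamma_w(G_M)$ is the least cost of an edge cover of $H$.

**Theorem 2.2.** *If $M\ge16t^2$, then $\Lambda_t(G_M)$ has a point of weight at most $(1+8t^2/M)\,c^{\mathrm T}y$. If $M>t$, then $S_t(G_M)$ has a point of weight at most $c^{\mathrm T}y/(1-t/M)$.*

**Proof.** For $0\le j\le M$, let the random set $R_j$ consist of all pendant nodes and, independently for each edge $e$, of $j\Delta y(e)$ uniformly chosen copies of $e$. Its weight is $j\Delta\,c^{\mathrm T}y$. Let $L$ be the expectation when $R_j$ is used with probability $p_j$.

All the conditions on $L$ hold pointwise, except those involving $g_u$ for a node $u$ of $H$. On $R_j$, such a $g_u$ has a constant value, which is at least $j\Delta-1$.

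The expectation of a monomial on $R_j$ is zero or a product of ratios of falling factorials. It is therefore a polynomial in $j$ whose degree is at most that of the monomial. So if $\deg q\le t$, the expectation of $q^2$ on $R_j$ is a polynomial $\varphi(j)$ as in Lemma 2.1(i). That lemma proves the first statement.

For the second, use only $j=0,1$, with $p_0=(\Delta-1)(1-t/M)p_1$. A term $m$ of degree at most $t$ that equals $1$ on $R_0$ equals $1$ on $R_1$ with probability at least $1-t/M$. Hence $L(mg_u)\ge0$, and this is clear if $m$ vanishes on $R_0$. Finally, $\Delta p_1\le1/(1-t/M)$. $\square$

### 2.2. Structural properties

We need four known facts. Given a linear order on $V$, put

$$N^+(u)=\{v\in N(u):v\ge u\},\qquad N^-(u)=N(u)\setminus N^+(u).$$

A *cluster* is a nonempty subset of some $N^+(z)$.

**Lemma 2.3.** *For every $h$ there is $k\ge2$ such that every graph with no $K_h$ minor has an order in which clusters have at most $k$ nodes, and each node is the least element of at most $2^k$ clusters.*

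**Proof.** These graphs have bounded strong $2$-coloring number [12]. That is, for some $k$ and some order, each $v$ has at most $k$ nodes $u\ge v$ that lie in $N(v)$ or are adjacent to a neighbor $z<v$ of $v$. A cluster with least element $v$ consists of such nodes. $\square$

The next lemma combines the low treewidth partitions of DeVos et al. [8] with the theorem of Dvořák and Sereni [9] that graphs of bounded treewidth are fractionally treedepth-fragile.

**Lemma 2.4** ([8,9]). *For every $h$ and $p>0$ there is an integer $\tau(p)$ such that every graph $G$ with no $K_h$ minor has a random node set $Z$ with the following properties. Each node is in $Z$ with probability at most $p$. The graph $G-Z$ always has a tree decomposition with bags of size at most $\tau(p)$, and has no path on $\tau(p)$ nodes.*

A random set *agrees with $L$ on* $X\subseteq V$ if every term $m$ in the variables of $X$ has expectation $L(m)$. Sampling one bag after another, conditionally on the parent bag, gives the following.

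**Lemma 2.5** (see [23]). *Let $L$ define a point of $S_t(G)$. Suppose bags of at most $t+1$ nodes are placed on a tree so that the bags containing any given node form a subtree. Then some random subset of their union agrees with $L$ on every bag.*

**Lemma 2.6** (Edmonds and Johnson [10]; see [20, Chapter 34]). *Let $H$ have edges of size at most two. Suppose $y\ge0$ gives total value at least $(|W|+1)/2$ to the edges meeting $W$, for every odd node set $W$. Then for all $c\ge0$ some edge cover costs at most $c^{\mathrm T}y$.*

To reduce this to the usual statement for graphs, extend the edges of size one to a new node, and give that node a pendant edge of cost zero and large value.

## 3. The polytope $P_D(G)$ on a cactus

Let $F_d$ be the cactus formed by $d$ cycles of length four with one common node. It has $3d+1$ nodes.

**Theorem 3.1.** *There is an absolute constant $c_0$ such that the following hold for all $d\ge1$.*

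(i) *If $G$ is a cactus with at most $d$ cycles through each node, then $S_t(G)=P_D(G)$ for $t\ge2d+2$, and $\Lambda_t(G)=P_D(G)$ for $t\ge c_0\sqrt d$.*

(ii) *$S_t(F_d)\ne P_D(F_d)$ for $t<d$, and $\Lambda_t(F_d)\ne P_D(F_d)$ for $t\le\sqrt d/4$.*

The proof shows that a one-node cutset hides the constraint $\sum_iz_i\ge\frac12$. For the behavior of the two hierarchies on that constraint alone, see [13,14,16]. Claim 1 is a probabilistic form of the composition used in [1,6].

**Proof.** (i) For a block $B$ containing $u$, let $z_{u,B}$ be the polynomial that equals $1$ if a neighbor of $u$ in $B$ is chosen, and $0$ otherwise. It has degree at most two. Put

$$f_u=(1-x(u))\Big(\sum_{B\ni u}z_{u,B}-1\Big).$$

**Claim 1.** If $L$ defines $\bar x\in S_4(G)$ and $L(f_u)\ge0$ for all $u$, then $\bar x\in P_D(G)$.

**Proof of Claim 1.** Each block $B$ has a random subset that agrees with $L$ on $N(u)\cap B$ for every $u\in B$. For a cycle $\{1,\dots,n\}$, this follows from Lemma 2.5 with the bags $\{1,2,i,i+1,i+2\}$, $1\le i\le n-2$.

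Fix $u$. Conditionally on $x(u)=0$, the probabilities of the events $z_{u,B}=1$ add up to at least one. Represent these events by consecutive arcs on a circle of length one. This gives a joint law of $x(u)$ and all the $z_{u,B}$ in which $u$ is always dominated and each pair $(x(u),z_{u,B})$ has its prescribed law.

The incidence graph of nodes and blocks is a forest. We can therefore sample these laws and the block laws successively, each conditionally on the pair shared with its parent. The result is a random dominating set with expectation $\bar x$. This proves the claim.

Now fix $u$. Let $Y$ be the sum of $x(v)$ over the neighbors joined to $u$ by a bridge, and $X$ the sum over the other neighbors. Let $Z$ be the sum of $z_{u,B}$ over the cycles through $u$. Then $f_u=(1-x(u))(Y+Z-1)$.

Let $m$ be the product of $1-x(v)$ over $u$ and its neighbors on these cycles. It has degree at most $2d+1$, and

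$$f_u=mg_u+(1-x(u)-m)(Y+Z-1).$$

Here $1-x(u)-m$ is a sum of terms in the same variables as $m$, on each of which $Z$ is a positive integer constant. So the last product is a nonnegative combination of terms of degree at most $2d+2$. Claim 1 gives the statement for $S_t$.

For $\Lambda_t$ we use Chebyshev polynomials $T_\ell$, as is done for knapsack in [14]. Let $\ell=\lceil\sqrt{2d}\,\rceil$ and

$$q(\xi)=\frac{d\,\big(1-T_\ell(1-2\xi/d)\big)}{2\ell^2\xi}.$$

This is a polynomial with $q(0)=1$. Since $0\le1-T_\ell(a)\le\min\{2,\ell^2(1-a)\}$ on $[-1,1]$, we have $0\le q(\xi)\le\min\{1,1/(2\xi)\}$ on $(0,d]$. Define the polynomials

$$\sigma(\xi)=(\xi-1)^2q(\xi)^2,\qquad \psi(\xi)=\frac{1-(\xi-1)(2\xi-1)q(\xi)^2}{\xi}.$$

Treating $\xi\le1$ and $\xi\ge1$ separately, we see that $1-\sigma$ and $\psi$ are nonnegative on $[0,d]$. Moreover,

$$Y+Z-1=\sigma(Z)(Y+X-1)+\sigma(Z)(2Z-X)+(1-\sigma(Z))Y+Z(Z-1)\psi(Z).\tag{3.1}$$

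Each of $Y$, $Z$, $d-Z$, $Z(Z-1)$ and $2Z-X$ is a sum of $0/1$-valued polynomials of degree at most four, and hence a sum of squares. By the Markov–Lukács theorem [22, Theorem 1.21.1], a polynomial nonnegative on $[0,d]$ is a sum of squares multiplied by $1$, $\xi$, $d-\xi$ or $\xi(d-\xi)$, with no increase in degree. So the last three summands of (3.1) are sums of squares of degree $O(\ell)$.

Multiply (3.1) by $1-x(u)=(1-x(u))^2$. The first summand becomes a square times $g_u$. Hence $L(f_u)\ge0$ at level $O(\sqrt d)$, and Claim 1 applies.

(ii) Let $u$ be the center of $F_d$. A dominating set meets each of the $d$ paths of $F_d-u$. If it had only $d$ nodes, it would consist of the middle nodes of these paths and would miss $N(u)$. So $x(V)\ge d+1$ is valid.

Form $R_j$ by taking both ends of $j$ uniformly chosen paths, and the middle nodes of the other paths. Then $|R_j|=d+j$, $g_u=2j-1$, and all other nodes are dominated. The proof of Theorem 2.2 applies with $\Delta=2$ and $M=d$. For $d\ge16t^2$ it gives a point of $\Lambda_t(F_d)$ with $\bar x(V)\le d+\frac34$. For $t<d$ it gives a point of $S_t(F_d)$ with $\bar x(V)=d+p_1<d+1$. $\square$

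## 4. Rounding and consequences for the gap

We now show that, when a minor is excluded, the construction of Theorem 2.2 accounts for the whole limiting gap.

**Theorem 4.1.** *Let $\mathcal G$ be a class of graphs with no $K_h$ minor.*

(i) *As $t\to\infty$, the limit of the gap of $S_t$ on $\mathcal G$ is at most $\rho(\mathcal G)$.*

(ii) *If $\mathcal G$ is closed under taking subgraphs and adding pendant nodes, then the gaps of $S_t$ and $\Lambda_t$ are at least $\rho(\mathcal G)$ for every $t$, and both tend to $\rho(\mathcal G)$.*

**Proof.** For the lower bound in (ii), apply Theorem 2.2 to an abundant hypergraph, arbitrary costs and a rational optimal fractional edge cover, and let $M\to\infty$. It remains to prove (i).

We shall sample the nodes of large value according to $L$. The nodes of small value will be grouped into bundles, which act as the edges of abundant hypergraphs.

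*Constants.* Take $k$ from Lemma 2.3 and fix $0<\varepsilon\le\frac14$. The notation $O(\cdot)$ hides factors that depend only on $k$. Choose the following numbers, in this order.

- Put $\beta=\varepsilon^k/2$ and $\zeta=\varepsilon^2\beta$.
- Let $b$ bound the number of nodes of any connected graph with degrees at most $k+1/(\beta\zeta)$ and no path on $\tau(\varepsilon\zeta)$ nodes.
- Let $s$ be so large that a hypergraph $H$ with at most $b$ nodes and at most $b$ edges is abundant as soon as $H[s]$ is a subgraph of a member of $\mathcal G$. This is possible because there are finitely many such hypergraphs.
- Let $0<\eta\le\zeta/(s+b+k)$, and put $b'=b\,(k+1/(\beta\eta))$.
- Let $t\ge\tau(\varepsilon\eta)\,(1+k+b')$.

Let $G\in\mathcal G$ be ordered as in Lemma 2.3. Let $w\ge0$, let $L$ define $\bar x\in S_t(G)$, and put $\omega=w^{\mathrm T}\bar x$.

A node $v$ is *heavy* if $\bar x(v)\ge\eta$, and *light* otherwise. Put $\mu(u)=\bar x(N^-(u))$. A node $u$ is *poor* if $\mu(u)<\beta$, *rich* if $\mu(u)>1/\beta$, and *ordinary* otherwise. Let $\hat u$ be a cheapest node of $N(u)$.

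Each node lies in at most $k$ of the sets $N^-(u)$. The charging argument for bounded out-degree (compare [3]) therefore gives

$$\sum_u w(\hat u)\,\mu(u)\le k\omega.\tag{4.1}$$

For $|K|\le k$, put $\pi(K)=L\big(\prod_{v\in K}(1-x(v))\big)$. The conditions on $L$ imply

$$\pi(K\setminus\{v\})\le\pi(K)+\bar x(v),\qquad\text{and}\qquad\pi(K)\le\bar x(N(u)\setminus K)\ \text{ if }K\subseteq N(u).\tag{4.2}$$

**Claim 1.** For every poor node $u$ there is a nonempty set $K\subseteq N^+(u)$ of heavy nodes with $\pi(K)\le2\varepsilon\,\bar x(\min K)$.

**Proof of Claim 1.** Let $K_0$ be the set of heavy nodes in $N^+(u)$. By (4.2), $\pi(K_0)\le\beta+k\eta\le\varepsilon^k$. Delete least elements one at a time. After at most $k$ deletions we reach $\pi(\emptyset)=1$. So some set $K$ in this sequence, with least element $v$, satisfies

$$\pi(K)\le\varepsilon\,\pi(K\setminus\{v\})\le\varepsilon\big(\pi(K)+\bar x(v)\big).$$

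The claim follows.

Choose such a set for each poor node, and call it a *guard*. Several nodes may share a guard. For each distinct guard $K$, fix a node $z_K$ with $K\subseteq N^+(z_K)$.

**Claim 2.** There are disjoint sets $Y$ of light nodes, called *bundles*, each with a nonempty *list* $A(Y)$ of ordinary nodes, such that the following hold.

(a) $\bar x(Y)\ge\zeta$, and $A(Y)\subseteq N^+(v)\setminus\{v\}$ for all $v\in Y$.

(b) For ordinary $u$, let $I(u)$ be the set of light nodes of $N(u)$ that are in no bundle whose list contains $u$. Then $\bar x(I(u))\le2^{k+1}\zeta$.

**Proof of Claim 2.** Give each light node $v$ the list of ordinary nodes in $N^+(v)\setminus\{v\}$. Visit the ordinary nodes in increasing order. At $u$, take the light nodes whose current list has least element $u$, and group together those with equal lists. Nonempty lists are clusters, so there are at most $2^k$ groups.

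A group of value at least $\zeta$ becomes a bundle, and its list is never changed again. In every other group, delete $u$ from the lists. Then (a) holds. A node of $I(u)$ either lies in $N^+(u)$ or was in one of these other groups when $u$ was visited. Hence $\bar x(I(u))\le k\eta+2^k\zeta$, which proves the claim.

Let $v_Y$ be a cheapest node of the bundle $Y$. Then

$$\sum_Yw(v_Y)\,\bar x(Y)\le\sum_{v\text{ light}}w(v)\bar x(v),\qquad\sum_Yw(v_Y)\le\frac\omega\zeta,\qquad\sum_{v\text{ heavy}}w(v)\le\frac\omega\eta.\tag{4.3}$$

Apply Lemma 2.4 with $p=\varepsilon\zeta$ and with $p=\varepsilon\eta$, obtaining $Z_1$ and $Z_2$ respectively. Let $D_0$ consist of

- $\hat u$, for every rich node $u$ and every ordinary node $u\in Z_1\cup Z_2$;
- the nodes $v_Y$ in $Z_1\cup Z_2$;
- the heavy nodes in $Z_2$;
- $\min K$, for every guard $K$ with $z_K\in Z_2$.

By (4.1), (4.3) and Lemma 2.3, the expected weights of these four parts are at most $(k\beta+2k\varepsilon)\omega$, $2\varepsilon\omega$, $\varepsilon\omega$ and $2^k\varepsilon\omega$. Fix $Z_1$ and $Z_2$ so that $w(D_0)=O(\varepsilon)\omega$.

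Call an ordinary node *active* if $D_0$ does not dominate it. Call a guard *active* if it misses $D_0$. Let $J$ be the subgraph of $G$ formed by the active nodes and the edges $(u,v_Y)$ with $u\in A(Y)$ active.

By the choice of $D_0$, the graph $J$ avoids $Z_1\cup Z_2$. An ordinary node $u$ is in at most $1/(\beta\zeta)$ lists, because the corresponding bundles are disjoint subsets of $N^-(u)$. So $J$ has degrees at most $k+1/(\beta\zeta)$, and each component of $J$ has at most $b$ nodes.

The *scope* of a component is the set of heavy nodes that lie in $N(u)$ for one of its active nodes $u$. It has at most $b'$ nodes. Scopes and active guards avoid $Z_2$, since the heavy nodes of $Z_2$ are in $D_0$.

**Claim 3.** There is a random set $D_1$ of heavy nodes that agrees with $L$ on every scope and every active guard, and contains each node $v$ with probability at most $\bar x(v)$.

**Proof of Claim 3.** For a heavy node $v\notin Z_2$, let $T_v$ consist of $v$, the components of $J$ whose scope contains $v$, and the nodes $z_K$ of the active guards containing $v$. This set induces a connected subgraph of $G-Z_2$. Each node of $G$ lies in at most $1+b'+k$ of the sets $T_v$.

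Take a tree decomposition of $G-Z_2$ with bags of size at most $\tau(\varepsilon\eta)$. Replace each bag $B$ by $\{v:T_v\cap B\ne\emptyset\}$. The new bags have at most $t$ nodes, and those containing $v$ form a subtree. For $v$ ranging over one scope or one active guard, the sets $T_v$ have a common node. So each scope and each active guard lies in a bag. Lemma 2.5 now proves the claim.

We complete $D_0\cup D_1$ to a dominating set. First add $\min K$ for each active guard $K$ missed by $D_1$. By Claim 1 and Lemma 2.3, the expected cost is at most $2^{k+1}\varepsilon\omega$. All poor and all rich nodes are now dominated.

Next consider a component $C$ of $J$. Let $m$ be the term, in all the variables of its scope, that equals $1$ on $D_1$. Put

$$y(v)=\frac{L(m\,x(v))}{L(m)}\qquad\text{for }v\in V.$$

By Claim 3, each possible $m$ occurs with probability $L(m)$, so $y$ has expectation $\bar x$. Moreover $y$ is nonnegative, satisfies (1.2), and equals the incidence vector of $D_1$ on the scope.

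For each active $u\in C$ with $y(I(u))>\varepsilon$, add $\hat u$. By Claim 2(b), this event has probability at most $2^{k+1}\varepsilon\beta$. By (4.1), the expected cost over all components is $O(\varepsilon)\omega$.

Let $U$ be the set of the other active nodes of $C$ that $D_1$ does not dominate. For $u\in U$, the vector $y$ vanishes on the heavy nodes of $N(u)$. Therefore

$$\sum_{Y:\,u\in A(Y)}y(Y)\ge1-\varepsilon.\tag{4.4}$$

If $U\neq\emptyset$, let $H$ be the hypergraph on $U$ with one edge $A(Y)\cap U$, of cost $w(v_Y)$, for each bundle whose list meets $U$. It has at most $b$ nodes and at most $b$ edges, since the nodes $v_Y$ are distinct and lie in $C$. Each bundle has more than $\zeta/\eta\ge s+b$ nodes, so at least $s$ of them lie outside $U$. Hence $H[s]$ is a subgraph of $G$, and $H$ is abundant.

By (4.4), $H$ has an edge cover of cost at most

$$\frac{\rho(\mathcal G)}{1-\varepsilon}\sum_{Y:\,v_Y\in C}w(v_Y)\,y(Y).\tag{4.5}$$

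Add the corresponding nodes $v_Y$. When this has been done for every component, we have a dominating set. By (4.3), its expected weight is at most

$$\sum_{v\text{ heavy}}w(v)\bar x(v)+\frac{\rho(\mathcal G)}{1-\varepsilon}\sum_{v\text{ light}}w(v)\bar x(v)+O(\varepsilon)\omega\ \le\ \Big(\frac{\rho(\mathcal G)}{1-\varepsilon}+O(\varepsilon)\Big)\omega.$$

Since $\varepsilon$ was arbitrary, (i) follows. $\square$

The graph $K_3[s]$ is a triangle in which each edge has been replaced by $s$ paths of length two. It is series-parallel, that is, it has no $K_4$ minor.

**Corollary 4.2.** (i) *Let $\mathcal G$ be closed under taking minors and adding pendant nodes. If some $K_3[s]$ is not in $\mathcal G$, the gaps of $S_t$ and $\Lambda_t$ tend to $1$. Otherwise they are at least $4/3$ at every level.*

(ii) *The limit is $1$ for cacti and for outerplanar graphs. It is exactly $4/3$ for series-parallel graphs, for planar graphs, and for the graphs embeddable in any fixed surface.*

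**Proof.** (i) Suppose $K_3[s]\notin\mathcal G$. An abundant hypergraph has no edge of size three or more, because $K_{3,3s}$ contains $K_3[s]$. Its edges of size two contain no cycle of length three or more, because contraction would again give $K_3[s]$. Its incidence matrix is thus totally unimodular, so $\rho(\mathcal G)=1$ and Theorem 4.1 applies.

Otherwise, apply Theorem 2.2 to $K_3$ with unit costs and $y=\frac12$. An edge cover costs at least $2$, while $c^{\mathrm T}y=\frac32$.

(ii) Cacti and outerplanar graphs do not contain $K_{2,3}$, and hence do not contain $K_3[3]$.

The other classes contain every $K_3[s]$ and exclude some $K_{3,r}$. So their abundant hypergraphs have edges of size at most two. A fractional edge cover $y$ then gives at least $|W|/2$ to the edges meeting $W$, and at least $1$ if $|W|=1$. Hence $\frac43y$ satisfies the hypothesis of Lemma 2.6, and $\rho(\mathcal G)=\frac43$. $\square$

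By Theorem 2.2, a gap of $\frac43-o(1)$ persists on series-parallel graphs with at most $n$ nodes for $o(n)$ Sherali–Adams levels and for $o(\sqrt n)$ Lasserre levels. The next theorem gives two ways to remove it.

**Theorem 4.3.** *Let $\mathcal G$ be a class of graphs with no $K_h$ minor and no $K_{3,r}$ subgraph. Then, as $t\to\infty$,*

(i) *the gap of $S_t^*$ on $\mathcal G$ tends to $1$;*

(ii) *the gap of $S_t$ on $\mathcal G$, restricted to unit weights, tends to $1$.*

**Proof.** We follow the proof of Theorem 4.1, taking $s\ge r$. The list of every bundle then has at most two nodes.

(i) The vector $y$ now satisfies (1.4) for each odd $W\subseteq U$, since $|W|\le b\le t$. Heavy nodes contribute nothing to the left side. The coefficient of a light node $v$ is at most $|\{u\in W:v\in I(u)\}|$, plus one if $v$ is in a bundle whose list meets $W$. Therefore

$$\sum_{Y:\,A(Y)\cap W\ne\emptyset}y(Y)\ \ge\ \frac{|W|+1}2-\varepsilon|W|\ \ge\ (1-2\varepsilon)\frac{|W|+1}{2}.$$

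By Lemma 2.6, the factor in (4.5) may be replaced by $1/(1-2\varepsilon)$.

(ii) Put $\delta=\varepsilon\zeta$ and require $\eta<\delta/(2k)$. Call a bundle $Y$ *loose* if $|A(Y)|=2$ and $\pi(A(Y))>\delta$. Let $\lambda$ be the number of loose bundles.

**Claim.** If $\eta$ is small enough in terms of $\varepsilon$, $k$ and $r$, then $\lambda\le\varepsilon\omega$.

**Proof of the claim.** Let $Q$ consist of the nodes in the lists of loose bundles and the nodes of value at least $\delta/(2k)$. As $\omega=\bar x(V)$, we have $|Q|\le2\lambda+2k\omega/\delta$.

Let $v$ belong to a loose bundle $Y$. By (4.2), $\bar x(N(v)\setminus A(Y))>\delta$. So either $\mu(v)\ge\delta/2$, or some $z\in N^+(v)\setminus A(Y)$ has value at least $\delta/(2k)$.

By (4.1), at most $2k\omega/\delta$ nodes $v$ are of the first kind. In the second case $z\ne v$, because $v$ is light. Thus $v$ is adjacent to all three nodes of the cluster $A(Y)\cup\{z\}\subseteq Q$. The set $Q$ contains at most $2^k|Q|$ clusters, and any three nodes have fewer than $r$ common neighbors. Counting the nodes of loose bundles gives

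$$\frac{\zeta}{\eta}\,\lambda\ \le\ \frac{2k\omega}{\delta}+2^kr\Big(2\lambda+\frac{2k\omega}{\delta}\Big).$$

This proves the claim.

Put $v_Y$ into $D_0$ for every loose bundle before defining the active nodes. Now suppose that a list $A(Y)$ consists of two active nodes. Then $Y$ is not loose, and the heavy nodes of $A(Y)$ lie in one scope. By Claim 3 and (4.2), $D_1$ misses $A(Y)$ with probability at most $\delta+2\eta\le2\delta$.

When this happens, add $v_Y$ and remove $A(Y)$ from $U$. By (4.3), the total expected cost is at most $2\varepsilon\omega$. After these removals every edge of $H$ is a single node, so $\rho(H)=1$. The factor in (4.5) becomes $1/(1-\varepsilon)$. $\square$

## 5. Final remarks

The assumption on $K_{3,r}$ cannot be dropped from Theorem 4.3(ii). Take $a$ disjoint graphs $K_3[2M]$, and add one node adjacent to all their nodes of degree two. The result has treewidth at most three, and a dominating set needs two nodes in each of the $a$ pieces. Choose the new node with probability one, and use the distribution of Theorem 2.2 independently in each piece. For $M\ge16t^2$ this gives a point of $\Lambda_t$ with $\bar x(V)\le1+\frac32a(1+8t^2/M)$. Letting $a$ and $M$ grow, we obtain the following.

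**Remark 5.1.** On graphs of treewidth at most three, the gap of $\Lambda_t$ is at least $4/3$ at every level, even for unit weights.

The levels used in Section 4 are very large, and we have not determined the rate at which the gaps approach their limits. The upper bound of Theorem 3.1 relies on one-node cutsets, which leaves the following question.

**Question 5.2.** *Is $\Lambda_t(G)=P_D(G)$ for some $t=O(\sqrt n)$ when $G$ is a series-parallel graph with $n$ nodes?*
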